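\documentclass[aps,pre,reprint,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,mathrsfs}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfs}{\mathbf{s}}
\newcommand{\sx}{\mathrm{sx}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}_2}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{axiom}{Axiom}[section]

\begin{document}

\title{Rigidity of information decompositions that obey the target chain rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Partial information decomposition (PID) aims at quantities, such as shared and synergistic information, that mutual information cannot express. The shared-exclusion measure shows that such quantities can keep the target chain rule. We study what this rule implies for label-invariant measures on finite variables that vanish for constant sources. Call a merging of source symbols lossless if no collection of sources loses information about the target. We prove that a continuous measure that obeys the chain rule and is unchanged by lossless mergings is a fixed linear combination of mutual informations. Together with the usual values on copy gates, these principles single out one PID for every number $n$ of sources, and its shared information is the co-information. The characterization is robust. For any chain-rule measure bounded by a multiple of the target entropy, the worst-case distance from such linear combinations is at most $6n+3$ times the worst-case change under a lossless merging, both per bit of target entropy. Without any assumption on mergings or regularity, every chain-rule PID has negative atoms of total size $\Omega(2^{n/2}n^{-1/4})$ bits for some one-bit target, and the exponential rate is optimal.
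\end{abstract}

\maketitle

\section{Introduction}
Can the principles that govern mutual information also tell us how much information several sources \textit{share} about a target? If a measure obeys these principles and still reports something that mutual information cannot, what is it responding to? And can its answer be trusted after continuous sources have been binned? These questions decide how far partial information decomposition (PID) can be built from within information theory.

Williams and Beer~\cite{wb} arranged the parts of the joint mutual information, called atoms, on a lattice. The mutual informations do not determine the atoms, and many competing measures have followed~\cite{liardi}. One of the few requirements taken directly from classical theory is the \emph{target chain rule}~\cite{shared}. It is met by the pointwise measure of Finn and Lizier~\cite{fl} and by the shared-exclusion measure $I_\cap^{\sx}$ of Makkeh, Gutknecht, and Wibral~\cite{mgw}. The latter authors wanted a measure that rests on information-theoretic principles alone, supports learning from single samples, and leaves room for continuous variables. Their measure is differentiable and is not a combination of mutual informations. A measure-theoretic extension was proposed in~\cite{schick}, but the explicit continuous formula of~\cite{ehrlich} depends on the relative scale on which the sources are resolved.

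The strongest general result on the target chain rule that we know of is due to Matthias et al.~\cite{matthias}, who sharpened a theorem of~\cite{fl}: a label-invariant PID cannot have both this rule and nonnegative atoms. Gutknecht~\cite{gutknecht} proved a similar incompatibility for a source chain rule. Each of these results exhibits a conflict on one small gate. They leave open what a chain-rule measure can look like on general distributions once negative atoms are accepted, as they are in~\cite{fl,mgw}.

We address this question without assuming any functional form. Our tool is a second classical principle, \emph{sufficiency}: merging source symbols should not matter if no collection of sources thereby loses information about the target. For label-invariant measures that vanish on constant sources, we show the following.

First, the chain rule, sufficiency, and continuity force a measure to be a linear combination of mutual informations. With the usual values on copy gates, exactly one PID remains, and it is the co-information decomposition~\cite{mcgill,yeung} that PID was meant to replace. Second, this conclusion is stable. A chain-rule measure bounded by a multiple of the target entropy can be far from all such combinations only if it reacts strongly to irrelevant detail. Third, every chain-rule PID, sufficient or not, has a total negative part that in the worst case is exponentially larger than the information it decomposes.

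Our first result belongs to the tradition of axiomatic characterizations of entropy and mutual information~\cite{lee,baudot,fullwood}. Its closest relative is the theorem of Jiao et al.~\cite{jiao}, who obtain mutual information from a sufficiency-type axiom on the benefit of a single side-information variable. The new difficulty with several sources is that only mergings within each source are available. They preserve a great deal of joint structure on which a measure could depend.

Section~\ref{sec:def} states the axioms and the two characterizations. Section~\ref{sec:excl} derives the exact one from exclusions of probability mass. Section~\ref{sec:lattice} draws the consequences for the redundancy lattice. Section~\ref{sec:disc} discusses the axioms, continuous variables, and local learning, and Section~\ref{sec:ex} gives examples. The longer proofs are in the appendices.

\section{\label{sec:def}Definition of classical measures and of sensitivity}
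Fix the number $n$ of sources. A \emph{system} consists of a target $T$ and sources $S=(S_1,\ldots,S_n)$, all with arbitrary finite alphabets. For a collection $\bfa\subseteq[n]$ we write $S_{\bfa}=(S_i)_{i\in\bfa}$ and $I_{\bfa}=I(T:S_{\bfa})$. Information is measured in bits.

Throughout, a \emph{measure} $F(T:S)$ is a real function of the joint distribution with two properties. It is unchanged when the values of a variable are relabeled or values of probability zero are added, and it vanishes when all sources are constant. The conditional version $F(T:S\mid Z)$ is the average of $F$ over the conditional distributions given $Z$. We call $F$ \emph{classical} if there are constants $c_{\bfa}$ such that, for all systems,
\begin{equation}
F(T:S)=\sum_{\emptyset\ne\bfa\subseteq[n]}c_{\bfa}I_{\bfa}.
\end{equation}

A \emph{merging} replaces each $S_i$ by a function $\varphi_i(S_i)$. It is \emph{lossless} if it leaves every $I_{\bfa}$ unchanged. The condition concerns all collections, so a lossless merging cannot remove a distinction that is useful only in combination with other sources.

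\begin{axiom}[Chain rule]\label{ax:chain}
For every composite target,
\[
F(T_1,T_2:S)=F(T_1:S)+F(T_2:S\mid T_1).
\]
\end{axiom}
\begin{axiom}[Sufficiency]\label{ax:suff}
$F$ is unchanged by lossless mergings.
\end{axiom}
\begin{axiom}[Continuity]\label{ax:cont}
$F$ is continuous on the set of distributions with any fixed support.
\end{axiom}

\begin{theorem}\label{thm:exact}
A measure satisfies Axioms~\ref{ax:chain}--\ref{ax:cont} if and only if it is classical.
\end{theorem}

No sign, monotonicity, convexity, or pointwise form is assumed. To include measures that violate sufficiency, define the \emph{sensitivity} of $F$ and its \emph{distance from the classical measures} by
\begin{align}
\delta(F)&:=\sup\frac{|F(T:S)-F(T:\varphi(S))|}{H(T)},\\
d(F)&:=\inf_{c}\,\sup\frac{|F(T:S)-\sum_{\bfa}c_{\bfa}I_{\bfa}|}{H(T)}.
\end{align}
Both suprema run over systems with $H(T)>0$, and the first also runs over their lossless mergings $\varphi$. We call $F$ \emph{bounded} if $|F(T:S)|\le K\,H(T)$ for some constant $K$. This is necessary for $d(F)$ to be finite, and it holds for all atoms of $I_\cap^{\sx}$ (Section~\ref{sec:axioms}).

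\begin{theorem}\label{thm:robust}
Every bounded measure that obeys the chain rule satisfies
\begin{equation}
\tfrac12\,\delta(F)\le d(F)\le(6n+3)\,\delta(F).
\end{equation}
\end{theorem}

The constants depend neither on $K$ nor on the alphabets. In the worst case, and up to a factor linear in $n$, what such a measure adds to classical information theory is as large as its response to detail that carries no information about the target. The proof is in Appendix~\ref{apx:robust}.

\section{\label{sec:excl}Rigidity from exclusions of probability mass}
In~\cite{mgw}, shared information at a realization $s$ is built from the probabilities of the statements
\[
\mathcal W_{\bfa_1,\ldots,\bfa_m}=\bigvee_{j=1}^m\,(S_{\bfa_j}=s_{\bfa_j}),
\]
or equivalently from the masses that these statements exclude. We show that our axioms lead to the same probabilities. They then admit only one way of combining them.

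\subsection{Potentials and beliefs}
Let $F$ obey the chain rule. Define its \emph{potential} by $\Phi(p_S):=F(S:S)$, which vanishes on point masses. Expanding $F(T,S:S)$ in both orders and using $F(T:S\mid S)=0$ gives
\begin{equation}\label{eq:pot}
F(T:S)=\Phi(p_S)-\sum_tp(t)\,\Phi(p_{S\mid t}).
\end{equation}

We repeatedly use additive secret sharing~\cite{benaloh}; secret sharing was connected to PID in~\cite{rauh}. To \emph{share} a variable $Y\in\FF^M$ among a nonempty collection $\bfa$, we give its members vectors that are uniformly distributed subject to having sum $Y$, using fresh randomness. The whole collection recovers $Y$. The shares of a proper subcollection are uniform and independent of all variables outside this sharing.

\begin{lemma}\label{lem:belief}
Let $\beta_{\bfa}=p(T=\cdot\mid S_{\bfa})$ be the random posterior belief of the collection $\bfa$. A measure satisfying sufficiency depends only on the joint distribution of $T$ and $(\beta_{\bfa})_{\bfa}$.
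\end{lemma}
\begin{proof}
For each nonempty $\bfa$, encode the finitely many values of $\beta_{\bfa}$ as binary vectors and share $\beta_{\bfa}$ among $\bfa$. Let $R_i$ consist of the shares given to $i$.

Fix a collection $\bfb$. The conditional distribution of $R_{\bfb}$ given $(T,S)$ depends only on $(\beta_{\bfa})_{\bfa\subseteq\bfb}$, which is a function of $S_{\bfb}$. Hence $I(T:S_{\bfb},R_{\bfb})=I(T:S_{\bfb})$. Also, $R_{\bfb}$ determines $\beta_{\bfb}$, so
\[
I(T:R_{\bfb})\ge I(T:\beta_{\bfb})=I(T:S_{\bfb}).
\]
The mergings $(S_i,R_i)\mapsto S_i$ and $(S_i,R_i)\mapsto R_i$ are therefore both lossless, and $F(T:S)=F(T:R)$. The distribution of $(T,R)$ was built from that of $T$ and the beliefs.
\end{proof}

\subsection{Excluding a single outcome}
A \emph{sample} is a finite list $\bfs=(s^1,\ldots,s^N)$ of source realizations, with repetitions allowed. Let $\hat p$ be its empirical distribution and put
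\[
\Psi(\bfs):=N\,\Phi(\hat p),
\]
with $\Psi=0$ for the empty list. The \emph{agreement sets} of the sample are $A_{jl}=\{i: s^j_i=s^l_i\}$.

Draw an index $L$ uniformly from $[N]$ and let $S=s^L$. Let $T$ be the indicator of $L=j$, so that learning $T=0$ excludes exactly one entry of the list. By Eq.~\eqref{eq:pot},
\begin{equation}\label{eq:incr}
N\,F(T:S)=\Psi(\bfs)-\Psi(\bfs\setminus j),
\end{equation}
where $\bfs\setminus j$ is the list without entry $j$. When $L=l$, the beliefs are given by
\[
p(T=1\mid S_{\bfa})=\frac{\mathbf 1[\bfa\subseteq A_{jl}]}{\#\{l':\bfa\subseteq A_{jl'}\}}.
\]
Under sufficiency, Lemma~\ref{lem:belief} thus shows that the increment~\eqref{eq:incr} depends only on the multiset $(A_{jl})_l$. Knowing this multiset is the same as knowing $N$ and the probabilities of all statements $\mathcal W$ at $s^j$.

Entries can be excluded in any order, and the increments must add up to the same total. This is a severe constraint.

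\begin{proposition}\label{prop:rigid}
Let $\Phi$ be a real function of finitely supported distributions of $n$-tuples that vanishes on point masses and is continuous for every fixed support. Suppose that $\Psi(\bfs)-\Psi(\bfs\setminus j)$ depends only on the multiset $(A_{jl})_l$. Then $\Phi=\sum_{\bfa\neq\emptyset}c_{\bfa}H(S_{\bfa})$ for some constants $c_{\bfa}$.
\end{proposition}

The proof is in Appendix~\ref{apx:rigid}. Inserting this form into Eq.~\eqref{eq:pot} shows that $F$ is classical. Classical measures clearly satisfy the three axioms, so Theorem~\ref{thm:exact} follows.

\section{\label{sec:lattice}Lattice structure and negative atoms}
\subsection{A unique decomposition}
Let $\mathscr A$ be the set of nonempty antichains of nonempty subsets of $[n]$. For $\alpha\in\mathscr A$, let $U_\alpha$ be the family of collections that contain a member of $\alpha$. A \emph{PID} is a family of measures $\Pi(T:\alpha)$, the atoms, with
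\begin{equation}\label{eq:cons}
I_{\bfa}=\sum_{\alpha:\ \bfa\in U_\alpha}\Pi(T:\alpha)
\end{equation}
for all $\bfa$. The shared information $I_\cap(T:\bfa_1;\ldots;\bfa_m)$ is the sum of the atoms for which $U_\alpha$ contains every $\bfa_j$. By M\"obius inversion, our axioms hold for all atoms exactly when they hold for all shared informations.

For nonempty $\bfb$, the \emph{copy gate} on $\bfb$ has a fair bit $T$, sources $S_i=T$ for $i\in\bfb$, and constant sources otherwise. A PID is \emph{normalized} if on each such gate it assigns one bit to the antichain $\alpha_{\bfb}=\{\{i\}:i\in\bfb\}$ and zero to all others. Both $I_{\min}$~\cite{wb} and $I_\cap^{\sx}$ are normalized.

\begin{theorem}\label{thm:unique}
For every $n$, exactly one normalized PID satisfies Axioms~\ref{ax:chain}--\ref{ax:cont}. Its shared information is the co-information
\begin{equation}\label{eq:coi}
I_\cap(T:\bfa_1;\ldots;\bfa_m)=\sum_{\emptyset\ne J\subseteq[m]}(-1)^{|J|-1}I_{\bigcup_{j\in J}\bfa_j},
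\end{equation}
and all atoms other than the $\alpha_{\bfb}$ vanish identically.
\end{theorem}
\begin{proof}
The copy gate on $\bfb$ has $I_{\bfa}=\mathbf 1[\bfa\cap\bfb\ne\emptyset]$. This square matrix, indexed by nonempty collections, is invertible. Indeed, the sums $\sum_{\bfa\cap\bfb\ne\emptyset}c_{\bfa}$ determine the total of $c$, hence all sums $\sum_{\bfa\subseteq[n]\setminus\bfb}c_{\bfa}$, and hence $c$.

A classical measure can therefore take any values on the copy gates, and it is determined by them. By Theorem~\ref{thm:exact} there is exactly one candidate for each atom. The candidates satisfy Eq.~\eqref{eq:cons} on copy gates and thus everywhere. Finally, on the copy gate on $\bfb$, both sides of Eq.~\eqref{eq:coi} equal one if every $\bfa_j$ meets $\bfb$, and zero otherwise.
\end{proof}

Only $2^n-1$ atoms survive. They are the regions inside $T$ of the classical information diagram~\cite{yeung}. In particular, for $n\ge2$ the top synergy atom is zero on every distribution.

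\subsection{The size of negative atoms}
We now drop sufficiency, continuity, and normalization. An \emph{access structure} $U$ is a possibly empty family of nonempty collections that is closed under supersets. A \emph{scheme} for $U$ is a system in which $T$ is a fair bit, $S_{\bfa}$ determines $T$ for $\bfa\in U$, and $S_{\bfa}$ is independent of $T$ for $\bfa\notin U$. One obtains a scheme by sharing $T$ among each $\bfa\in U$.

\begin{theorem}\label{thm:neg}
Let $n\ge2$ and $m=\binom n{\lfloor n/2\rfloor}$. Every PID that obeys the chain rule satisfies
\begin{equation}
\sup_{\text{schemes}}\ \sum_{\alpha}|\Pi(T:\alpha)|\ge\sqrt{m/2}.
\end{equation}
Conversely, there is a PID with classical atoms such that $\sum_\alpha|\Pi(T:\alpha)|\le2^{n/2}I(T:S)$ for all systems.
\end{theorem}

The proof is in Appendix~\ref{apx:neg}. The atoms of a scheme add up to at most one bit, so the negative ones can total $\Omega(2^{n/2}n^{-1/4})$ bits. This happens although no observation of any collection is misinformative: in a scheme, every $i(t:s_{\bfa})$ is zero or one. Moreover, no chain-rule PID improves on the best classical one by more than a factor $O(n^{1/4})$ in this respect.

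\section{\label{sec:disc}Discussion}
We first examine the role of the axioms. We then turn to two uses envisaged for $I_\cap^{\sx}$, continuous variables and local learning.

\subsection{\label{sec:axioms}Role of the axioms}
For $n\ge2$, neither the chain rule nor sufficiency can be removed from Theorem~\ref{thm:unique}. The measure $I_{\min}$ satisfies every requirement except the first, and $I_\cap^{\sx}$ satisfies every requirement except the second.

Nor can sufficiency be weakened in Theorem~\ref{thm:exact} to invariance under appending independent noise. For two sources, insert
\[
\Phi(p)=\log_2\sum_{s_1,s_2}\frac{p(s_1,s_2)^2}{p(s_1)p(s_2)}
\]
into Eq.~\eqref{eq:pot}. The resulting measure obeys the chain rule and is smooth for fixed support. It is additive over independent systems and ignores independent noise. It is not classical, because for $S_1=S_2$ its potential is the logarithm of the support size.

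Theorem~\ref{thm:robust} applies to $I_\cap^{\sx}=\E\log_2[p(t\mid\mathcal W)/p(t)]$. Clearly $I_\cap^{\sx}\le H(T)$. For $m$ collections, and with $\bar t$ denoting the event $T\ne t$,
\[
\frac{p(t)}{p(t\mid\mathcal W)}\le p(t)+p(\bar t\,)\sum_{j=1}^m\frac{p(s_{\bfa_j}\mid\bar t\,)}{p(s_{\bfa_j}\mid t)}.
\]
Given $t$, each ratio in the sum has mean at most one. Using $\ln y\le y-1$ twice gives
\[
-I_\cap^{\sx}\le\frac{m-1}{\ln2}\sum_tp(t)p(\bar t\,)\le(m-1)H(T).
\]
Thus $I_\cap^{\sx}$ and its atoms are bounded.

\subsection{Continuous variables}
Every finite system can be represented by continuous sources with piecewise constant densities. A lossless merging then relates two binnings of the same data, each of which captures every mutual information exactly. By Theorem~\ref{thm:robust}, a bounded chain-rule measure at distance $d$ from the classical ones disagrees on such pairs of binnings by at least $d/(6n+3)$ per bit of target entropy in the worst case. Dependence on resolution, as encountered in~\cite{ehrlich}, is thus a feature of every nonclassical measure in this class.

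This is a worst-case statement. It does not exclude measures that are invariant under invertible transformations only, and it does not speak against $I_\cap^{\sx}$ where the resolution of each source is part of the problem.

\subsection{Learning from single samples}
Write $X=(X_1,\ldots,X_k)$ for the inputs and the output of a neuron. A \emph{local value} $g(x;p)$ is a function of the probabilities $(p(x_{\bfa}))_{\bfa\subseteq[k]}$, the same function for all alphabets. By inclusion--exclusion, all pointwise atoms of $I_\cap^{\sx}$ are local values. The associated goal function is $\Phi(p)=\E\,g(X;p)$.

The simplest learning rule treats the local value of the current sample as a reward. On average it follows the gradient of the goal precisely if
\begin{equation}\label{eq:learn}
\frac{d}{d\theta}\Phi(p_\theta)=\E\big[g(X;p_\theta)\,\partial_\theta\ln p_\theta(X)\big].
\end{equation}
This holds for linear combinations of the surprisals $-\log_2p(x_{\bfa})$, which include the coherent infomax goals~\cite{kay}. Up to a constant, it holds for no other continuous goal.

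\begin{theorem}\label{thm:learn}
Suppose that the goal function of a local value is continuous on every closed probability simplex and satisfies Eq.~\eqref{eq:learn} along every smooth curve of fixed support. Then it is a constant plus a linear combination of the entropies $H(X_{\bfa})$.
\end{theorem}

The proof is in Appendix~\ref{apx:rigid}. The case $k=1$ corresponds to the known locality characterization of the logarithmic score~\cite{bernardo}. Nonclassical goals can still be optimized, but their gradients contain further terms that the local value does not supply.

\section{\label{sec:ex}Examples}
\subsection{A copied bit and a die}
Let $T=S_1$ be a fair bit, and let $S_2$ be an independent fair die with $k$ faces. Merging all faces is lossless. The statement $\mathcal W$ has probability $(k+1)/(2k)$ and is certain given $t$, so
\[
I_\cap^{\sx}(T:\{1\};\{2\})=\log_2\frac{2k}{k+1}.
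\]
This is $0$ for $k=1$ and $0.415$ for $k=2$, and it tends to one bit. The sensitivity of this shared information is therefore at least one. The PID of Theorem~\ref{thm:unique} assigns the whole bit uniquely to $S_1$ for every $k$.

\subsection{Probability distribution \textsc{Xor}}
Let $T$ be the parity of two independent fair bits. Each source holds one of the bits and a private die with $k$ faces. Then $p(\mathcal W)=1/k-1/(4k^2)$ and $p(\mathcal W\mid t)=1/k-1/(2k^2)$, so
\[
I_\cap^{\sx}(T:\{1\};\{2\})=\log_2\frac{4k-2}{4k-1}.
\]
The synergy $1+I_\cap^{\sx}$ rises from $0.415$ towards one bit as the dice grow. The PID of Theorem~\ref{thm:unique} gives shared information $-1$, unique informations $1$ and $1$, and synergy $0$ for every $k$.

\subsection{Twenty sources}
For $n=20$ we have $m=184756$ and $\sqrt{m/2}>303$. For every chain-rule PID there is thus a way of sharing one secret bit among twenty sources whose negative atoms add up to less than $-151$ bits.

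\appendix
\section{\label{apx:rigid}Exclusions: supporting proofs}
We expand $\Psi$ into interactions, as in the M\"obius proof of the Hammersley--Clifford theorem~\cite{grimmett}. Local scoring rules on a fixed neighborhood graph were analyzed in a related way in~\cite{dlp}.

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
\emph{Step 1: interactions.} For a sample of length $N$, with sublists $\bfs_J$, put
\[
D(\bfs)=\sum_{J\subseteq[N]}(-1)^{N-|J|}\Psi(\bfs_J).
\]
Then $\Psi(\bfs)=\sum_JD(\bfs_J)$, and $D=0$ for $N\le1$. Fix $j$ and pair each $J\ni j$ with $J\setminus\{j\}$. By the hypothesis, $D(\bfs)$ depends only on $(A_{jl})_l$. This holds for every choice of $j$.

Now perform the following operation for $j=1,\ldots,N$ in turn. Whenever $s^l_i\ne s^j_i$, replace $s^l_i$ by a new symbol used nowhere else. Operation $j$ preserves $(A_{jl})_l$ and hence $D$.

A coordinate $i$ that is constant over the sample is never changed. Any other coordinate has, after operation $1$, an entry $l>1$ whose symbol occurs only once. No operation creates a coincidence, so from operation $l$ onwards all symbols in this coordinate are distinct. In the final sample, any two different entries therefore agree exactly on the set $\bfa$ of originally constant coordinates.

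Hence $D(\bfs)$ depends only on $N$ and $\bfa$. For $N\ge2$ every $\bfa\subseteq[n]$ occurs, and there are unique numbers $\gamma_N(\bfb)$ with
\[
D(\bfs)=\sum_{\bfb\subseteq\bfa}\gamma_N(\bfb).
\]
Let $N_{\bfb}(u)=\#\{l:s^l_{\bfb}=u\}$. For $\bfb=\emptyset$ there is a single value $u$, with count $N$. Summing over sublists gives
\begin{equation}\label{eq:sep}
\Psi(\bfs)=\sum_{\bfb\subseteq[n]}\sum_uG_{\bfb}\big(N_{\bfb}(u)\big),
\end{equation}
where $G_{\bfb}(x)=\sum_{k\ge2}\gamma_k(\bfb)\binom xk$.

\emph{Step 2: homogeneity.} Suppose that an expression of the form~\eqref{eq:sep}, with arbitrary functions satisfying $G'_{\bfb}(0)=0$, vanishes on all samples. Expand $G'_{\bfb}(x)=\sum_{k\ge1}\gamma'_k(\bfb)\binom xk$. The interactions $\sum_{\bfb\subseteq\bfa}\gamma'_N(\bfb)$ then vanish for all $\bfa$ and all $N\ge2$. Thus every $G'_{\bfb}$ is linear.

Repeating each entry of a sample $r$ times multiplies $\Psi$ by $r$. Consequently $G_{\bfb}(rx)-rG_{\bfb}(x)$ is linear in $x$. Since $G_{\bfb}(1)=0$, it equals $xG_{\bfb}(r)$. The function $\lambda_{\bfb}(x)=G_{\bfb}(x)/x$ therefore satisfies
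\[
\lambda_{\bfb}(rx)=\lambda_{\bfb}(r)+\lambda_{\bfb}(x),
\]
and it extends to the positive rationals with the same property. Constant samples give $\sum_{\bfb}\lambda_{\bfb}(N)=0$. Dividing Eq.~\eqref{eq:sep} by $N$, we obtain for every rational $p$, with marginals $p_{\bfb}$,
\[
\Phi(p)=\sum_{\bfb\ne\emptyset}E_{\bfb}(p_{\bfb}),\qquad
E_{\bfb}(q):=\sum_{q(u)>0}q(u)\lambda_{\bfb}(q(u)).
\]

\emph{Step 3: continuity.} Put $e_{\bfb}(x)=E_{\bfb}(x,1-x)$. Take two points that differ exactly on the nonempty set $\bfa$, and give them weights $x$ and $1-x$. Then $\Phi=\sum_{\bfb\cap\bfa\ne\emptyset}e_{\bfb}(x)$. The matrix of this linear system is invertible, by the elementary first paragraph of the proof of Theorem~\ref{thm:unique}. Each $e_{\bfb}$ thus extends continuously from the rationals to $(0,1)$.

Like entropy, $E_{\bfb}$ obeys the grouping rule. Grouping $(x,y,1-x-y)$ in two ways shows that $e=e_{\bfb}$ satisfies
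\[
e(x)+(1-x)\,e\Big(\frac y{1-x}\Big)=e(y)+(1-y)\,e\Big(\frac x{1-y}\Big)
\]
for $x,y>0$ with $x+y<1$, first for rational values and then by continuity. Lee's theorem~\cite{lee} states that every measurable solution with $e(x)=e(1-x)$ is a multiple of the binary entropy $h_2$. So $e_{\bfb}=c_{\bfb}h_2$, and repeated grouping gives $E_{\bfb}=c_{\bfb}H$. This proves the claim for rational $p$. These are dense among the distributions with any fixed support.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Subtracting a constant from $g$ preserves Eq.~\eqref{eq:learn}, so we may assume that $\Phi$ vanishes on point masses. Take a sample $\bfs$ of $N\ge2$ values of $X$. Give entry $j$ weight $\theta\in[0,1]$ and all other entries weight one. Let $p_\theta$ be the normalized distribution, and put $\psi(\theta)=(N-1+\theta)\Phi(p_\theta)$.

The function $\psi$ is continuous on $[0,1]$. For $\theta>0$ we have $\partial_\theta p_\theta=(\mathbf 1_{s^j}-p_\theta)/(N-1+\theta)$, so Eq.~\eqref{eq:learn} gives
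\[
\psi'(\theta)=g(s^j;p_\theta).
\]
The right side depends only on $\theta$ and the multiset $(A_{jl})_l$. By the mean value theorem, $\psi(1)-\psi(0)=\Psi(\bfs)-\Psi(\bfs\setminus j)$ depends only on this multiset. Proposition~\ref{prop:rigid} applies.
\end{proof}

\section{\label{apx:neg}Schemes and negative atoms}
We construct schemes whose source distributions stay within one family under conditioning. We then average over that family, in the spirit of the linearization of Lipschitz maps in~\cite{lindenstrauss}.

For $1\le r\le n$, let $\mathcal L_r$ be the layer of collections of size $r$. Let $\Theta_r$ be the family of collections of size at least $r$, with $\Theta_{n+1}=\emptyset$.

\begin{lemma}\label{lem:layer}
Let $F$ be a finite vector of chain-rule measures whose values on schemes are bounded, and fix $r$. There is a function $\ell(x)=c_0+\sum_{\bfa\in x}c_{\bfa}$ of $x\subseteq\mathcal L_r$ such that each $\ell(x)$ lies in the closed convex hull of the values of $F$ on schemes for $x\cup\Theta_{r+1}$.
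\end{lemma}
\begin{proof}
Write $\mathcal L=\mathcal L_r$ and $m=|\mathcal L|$. Fix a large integer $R$ and put $M=m(R+1)+1$.

\emph{A family of sources.} Let $V$ be a vector space over $\FF$ of dimension $N\le M$. Let $V_{\bfa}$, $\bfa\in\mathcal L$, be subspaces of dimensions $k_{\bfa}$ whose sum is direct. Choose affine maps $y_{\bfa}:V\to\FF^M$ whose linear parts have kernels $V_{\bfa}$. Draw $\omega\in V$ uniformly and share each $y_{\bfa}(\omega)$ among $\bfa$. Source $S_i$ consists of the shares given to $i$.

Up to relabeling, the distribution of $S$ depends only on $N$ and $k=(k_{\bfa})$. Indeed, a linear isomorphism identifies any two choices of $V$ and its subspaces. After this identification, two choices of $y_{\bfa}$ are related by $y'_{\bfa}=A_{\bfa}y_{\bfa}+v_{\bfa}$ with $A_{\bfa}$ invertible. Applying $A_{\bfa}$ to each share and adding $v_{\bfa}$ to one of them only relabels the sources. We may therefore write $\phi(N,k)$ for the potential of this distribution.

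\emph{Targets.} Let $N=M$ and $1\le k_{\bfa}\le R+1$. Given $x\subseteq\mathcal L$, choose a nonzero linear functional $\tau$ that vanishes on $V_{\bfa}$ exactly when $\bfa\in x$. This is possible because the sum of the $V_{\bfa}$ is direct and is a proper subspace. Put $T=\tau(\omega)$.

A collection of size below $r$ learns nothing about $\omega$. A collection $\bfa\in\mathcal L$ learns exactly the coset $\omega+V_{\bfa}$. A larger collection learns two such cosets and hence $\omega$. We have thus built a scheme for $x\cup\Theta_{r+1}$.

Given $T$, the vector $\omega$ is uniform on a translate of $\ker\tau$. The sum of the subspaces $V_{\bfa}\cap\ker\tau$ is still direct, and the dimension drops by one exactly for $\bfa\notin x$. By Eq.~\eqref{eq:pot}, the value of $F$ on this scheme is
\[
f_x(k)=\phi(M,k)-\phi(M-1,k-\mathbf 1_{\mathcal L\setminus x}).
\]

\emph{Averaging.} The differences
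\begin{align*}
g_{\bfa}(k)&:=f_{\mathcal L\setminus\{\bfa\}}(k)-f_{\mathcal L}(k)\\
&=\phi(M-1,k)-\phi(M-1,k-\mathbf 1_{\{\bfa\}})
\end{align*}
are bounded uniformly in $R$ and $k$. For $k\in\{2,\ldots,R+1\}^{\mathcal L}$, lowering one coordinate at a time gives
\[
f_x(k)=f_{\mathcal L}(k)+\sum_{\bfa\notin x}g_{\bfa}(k-w_{x,\bfa})
\]
with fixed vectors $w_{x,\bfa}\in\{0,1\}^{\mathcal L}$. Average over $k$ in this box. A shift by $w_{x,\bfa}$ replaces at most a fraction $m/R$ of the box, so the averages satisfy
\[
\bar f_x=\bar f_{\mathcal L}+\sum_{\bfa\notin x}\bar g_{\bfa}+O(1/R).
\]
Let $R\to\infty$ along a subsequence on which all the averages converge, and take $\ell(x)=\lim\bar f_x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Call the supremum $C$. We may assume that it is finite. Apply Lemma~\ref{lem:layer} to the vector of atoms with $r=\lfloor n/2\rfloor$. Encode $x$ by signs, with $\xi_{\bfa}=1$ for $\bfa\in x$ and $\xi_{\bfa}=-1$ otherwise. Then
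\[
\ell(x)=b_0+\sum_{\bfa\in\mathcal L_r}\xi_{\bfa}b_{\bfa},\qquad\|\ell(x)\|_1\le C,
\]
for some vectors $b_0,b_{\bfa}\in\mathbb R^{\mathscr A}$.

Let $\chi_{\bfa}(\alpha)$ be $1$ if $\bfa\in U_\alpha$ and $-1$ otherwise. On a scheme for $x\cup\Theta_{r+1}$, Eq.~\eqref{eq:cons} gives $\langle\chi_{\bfa},\Pi\rangle=2I_{\bfa}-I_{[n]}=\xi_{\bfa}$. The same identity holds for $\ell(x)$. Comparing coefficients yields $\langle\chi_{\bfa},b_{\bfa}\rangle=1$, so $\|b_{\bfa}\|_1\ge1$.

Now take independent uniform signs. Khintchine's inequality with its optimal constant~\cite{szarek} states that $\E|\sum_i\xi_iz_i|\ge(\sum_iz_i^2/2)^{1/2}$ for real $z_i$. By symmetry, adding a constant inside the modulus cannot decrease the left side. With the Cauchy--Schwarz inequality,
\begin{align*}
C\ge\E\|\ell(x)\|_1&\ge\sum_\alpha\Big(\frac12\sum_{\bfa}b_{\bfa}(\alpha)^2\Big)^{1/2}\\
&\ge\frac1{\sqrt{2m}}\sum_{\bfa}\|b_{\bfa}\|_1\ge\sqrt{m/2}.
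\end{align*}

For the converse, let $Q:\ell_1(\mathscr A)\to\mathbb R^{2^n-1}$ be the surjective linear map in Eq.~\eqref{eq:cons}, and give its range the quotient norm. For $0\le u<I(T:S)$, the family $\{\bfa:I_{\bfa}>u\}$ is some $U_\alpha$, so its indicator vector has norm at most one. Integrating over $u$ shows that $(I_{\bfa})_{\bfa}$ has norm at most $I(T:S)$.

The adjoint $Q^*$ is an isometric embedding. By the Kadec--Snobar theorem~\cite{kadec}, every $k$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt k$. Hence $Q^*$ has a left inverse of norm at most $2^{n/2}$, and $Q$ has a linear right inverse of the same norm. Applying this right inverse to $(I_{\bfa})_{\bfa}$ defines the required PID.
\end{proof}

\section{\label{apx:robust}Proof of the robust characterization}
Classical measures are unchanged by lossless mergings, so $\delta(F)\le2d(F)$. For the other inequality in Theorem~\ref{thm:robust}, let $F$ be a bounded chain-rule measure and write $\delta=\delta(F)$. We approximate $F$ first on schemes, then on systems close to schemes, and finally on all systems.

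\subsection{Schemes}
\begin{lemma}\label{lem:schemes}
There are constants $c_{\bfa}$ such that $G:=F-\sum_{\bfa}c_{\bfa}I_{\bfa}$ satisfies $|G|\le(6n+1)\delta$ on all schemes.
\end{lemma}
\begin{proof}
Couple two schemes for $U$ conditionally independently given $T$, and let each source hold both of its parts. The result is again a scheme for $U$, and it merges losslessly to either of the two. Their values of $F$ thus differ by at most $2\delta$. So there is a number $\kappa(U)$ within $\delta$ of the value of $F$ on every scheme for $U$. We may take $\kappa(\emptyset)=0$, since schemes for $\emptyset$ merge losslessly to constant sources.

Next take independent schemes for $U$ and $U'$ with targets $T_1$ and $T_2$, and pool their sources into $S$. Put $Z=T_1\oplus T_2$. As in the two-source arguments of~\cite{fl,matthias}, we expand the joint target in two ways:
\begin{multline*}
F(T_1:S)+F(T_2:S\mid T_1)\\
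=F(Z:S)+F(T_1:S\mid Z).
\end{multline*}
The four terms are averages of values on schemes for $U$, $U'$, $U\cap U'$, and $U\cup U'$, respectively. Hence
\begin{equation}\label{eq:mod}
|\kappa(U)+\kappa(U')-\kappa(U\cap U')-\kappa(U\cup U')|\le4\delta.
\end{equation}

For $\bfa\in\mathcal L_r$, take $c_{\bfa}$ from Lemma~\ref{lem:layer} applied to layer $r$. For every $x\subseteq\mathcal L_r$,
\[
\Big|\kappa(x\cup\Theta_{r+1})-\kappa(\Theta_{r+1})-\sum_{\bfa\in x}c_{\bfa}\Big|\le2\delta.
\]
Apply Eq.~\eqref{eq:mod} to $U\cap\Theta_r$ and $\Theta_{r+1}$. Their intersection is $U\cap\Theta_{r+1}$ and their union is $(U\cap\mathcal L_r)\cup\Theta_{r+1}$. This gives
\[
\Big|\kappa(U\cap\Theta_r)-\kappa(U\cap\Theta_{r+1})-\sum_{\bfa\in U\cap\mathcal L_r}c_{\bfa}\Big|\le6\delta.
\]
Summing over $r$ yields $|\kappa(U)-\sum_{\bfa\in U}c_{\bfa}|\le6n\delta$. On a scheme for $U$ we have $I_{\bfa}=\mathbf 1[\bfa\in U]$, and the claim follows.
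\end{proof}

The measure $G$ obeys the chain rule, has sensitivity $\delta$, and satisfies $|G|\le K\,H(T)$ for some $K$. It remains to show that $|G|\le(6n+3)\delta H(T)$ on all systems.

\subsection{Approximate schemes}
\begin{lemma}\label{lem:tv}
Let two systems with binary targets have distributions at total variation distance $\eta<1$. Then their values of $G$ differ by at most $4K(h_2(\eta)+\eta)$.
\end{lemma}
\begin{proof}
Each of the two distributions has the form $(1-\eta)p_0+\eta p_1$, with the same $p_0$. Let $Z$ indicate the component. Expanding $G(T,Z:S)$ in both orders gives
\[
G(T:S)-G(T:S\mid Z)=G(Z:S)-G(Z:S\mid T).
\]
The right side has modulus at most $2Kh_2(\eta)$. Also, $G(T:S\mid Z)$ is within $2K\eta$ of the value of $G$ at $p_0$. The triangle inequality completes the proof.
\end{proof}

For a system with binary target and an access structure $U$, define the \emph{defect}
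\[
\sum_{\bfa\in U}H(T\mid S_{\bfa})+\sum_{\bfa\notin U}\big(1-H(T\mid S_{\bfa})\big).
\]
The second sum includes $\bfa=\emptyset$.

\begin{lemma}\label{lem:near}
If the defect is at most $\eta$, then $|G|\le(6n+2)\delta+o(1)$ as $\eta\to0$, uniformly over systems and access structures.
\end{lemma}
\begin{proof}
All $o(1)$ terms below depend only on $\eta$, $n$, and $K$. Put $\Delta(s)=p(0,s)-p(1,s)$. By Pinsker's inequality, its marginals satisfy $\|\Delta_{\bfa}\|_1=o(1)$ for $\bfa\notin U$.

\emph{Exact recovery.} For $\bfa\in U$, the most probable value of $T$ given $S_{\bfa}$ is wrong with probability at most $H(T\mid S_{\bfa})$. Condition on the event that all these guesses are right. This changes the distribution by at most $\eta$ in total variation, so it changes $G$ by $o(1)$ and preserves the estimates on $\Delta_{\bfa}$. We may thus assume that $S_{\bfa}$ determines $T$ for $\bfa\in U$.

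Share $T$ among each $\bfa\in U$, and append the resulting shares $R_i$ to the sources. Discarding them is lossless: collections in $U$ already know $T$, and for the others $R_{\bfa}$ is independent of $(T,S)$. Appending them therefore changes $G$ by at most $\delta$.

\emph{Exact independence.} Fix a symbol in the alphabet of each $S_i$. Let $M_{\bfa}$ act on signed distributions of $S$ by replacing the coordinates outside $\bfa$ with these symbols. Then $M_{\bfa}M_{\bfb}=M_{\bfa\cap\bfb}$ and $\|M_{\bfa}\Delta\|_1=\|\Delta_{\bfa}\|_1$. Put
\[
\Delta'=\Delta-\prod_{\bfa\notin U}(1-M_{\bfa})\,\Delta.
\]
Since the $M_{\bfa}$ are commuting projections, $M_{\bfa}(\Delta-\Delta')=0$ for $\bfa\notin U$. Expanding the product writes $\Delta'$ as a signed sum of at most $2^{2^n}$ terms $M_{\bfb}\Delta$ with $\bfb\notin U$. Hence $\|\Delta'\|_1=o(1)$.

Write $\Delta'=\Delta'_+-\Delta'_-$ with nonnegative parts. Add $\Delta'_-$ to $p(0,\cdot)$, add $\Delta'_+$ to $p(1,\cdot)$, and normalize. Keep the channel from $T$ to $R$. The distribution of $(T,S,R)$ changes by $o(1)$, and by Lemma~\ref{lem:tv} so does $G$.

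The new difference $p(0,\cdot)-p(1,\cdot)$ is proportional to $\Delta-\Delta'$. So $T$ is now a fair bit independent of $(S_{\bfa},R_{\bfa})$ for every $\bfa\notin U$, while $R_{\bfa}$ determines $T$ for $\bfa\in U$. This is a scheme, and Lemma~\ref{lem:schemes} applies.
\end{proof}

\subsection{General systems}
We use random binning~\cite{sw} to cut many copies of the target into bits, almost all of which form approximate schemes.

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Fix a system with $H:=H(T)>0$, and let $(T^N,S^N)$ consist of $N$ independent copies. Expand $G(T^N:S^N)$ by the chain rule over the copies of the target. In the $j$th term, under each conditioning, the $j$th copy of the system has its original distribution and is independent of the other copies. Discarding the other copies of the sources is therefore lossless, and
\begin{equation}\label{eq:add}
|G(T^N:S^N)-N\,G(T:S)|\le N\delta H.
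\end{equation}

Let $J=\lfloor NH\rfloor$. Choose independent uniformly random Boolean functions $f_1,\ldots,f_J$ on the alphabet of $T^N$, and put $B_j=f_j(T^N)$. Write $H_{\bfa}=H(T\mid S_{\bfa})$ and
\[
u_{\bfa}(j)=\E_f\,H(B_1,\ldots,B_j\mid S^N_{\bfa}).
\]
Clearly $u_{\bfa}(j)\le\min(j,NH_{\bfa})$. For the reverse estimate, fix values $t$ and $s$ of $T^N$ and $S_{\bfa}^N$. Consider the probability, given $s$, that the first $j$ bits equal $f_1(t),\ldots,f_j(t)$. Its mean over $f$ is at most $p(t\mid s)+2^{-j}$. Jensen's inequality gives
\[
u_{\bfa}(j)\ge\E\min\{j,-\log_2p(T^N\mid S^N_{\bfa})\}-1.
\]
The surprisal here has mean $NH_{\bfa}$ and variance $O(N)$. Thus, uniformly in $j\le J$,
\begin{equation}\label{eq:hash}
u_{\bfa}(j)=\min(j,NH_{\bfa})+O(\sqrt N).
\end{equation}

For every choice of the functions, the chain rule gives
\begin{equation}\label{eq:bits}
\begin{split}
G(T^N:S^N)={}&\sum_{j=1}^JG(B_j:S^N\mid B_{<j})\\
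&+G(T^N:S^N\mid B_{\le J}).
\end{split}
\end{equation}
The mean modulus of the last term is at most $K(NH-u_\emptyset(J))=O(\sqrt N)$.

For $1\le j\le J$, the family $U_j=\{\bfa:NH_{\bfa}<j\}$ is an access structure. The increments
\[
u_{\bfa}(j)-u_{\bfa}(j-1)=\E_fH(B_j\mid B_{<j},S^N_{\bfa})
\]
lie in $[0,1]$. By Eq.~\eqref{eq:hash}, their shortfalls from one sum to $O(\sqrt N)$ over $j\le NH_{\bfa}$, and the increments themselves sum to $O(\sqrt N)$ over $j>NH_{\bfa}$.

Now choose $j$ uniformly, choose the functions, and draw a value of $B_{<j}$. The resulting conditional system with target $B_j$ has mean defect $O(N^{-1/2})$ with respect to $U_j$. By Markov's inequality, its defect is at most $N^{-1/4}$ with probability $1-o(1)$. In that case Lemma~\ref{lem:near} applies, and in every case $|G|\le K$. Averaging Eq.~\eqref{eq:bits} over the functions therefore yields
\[
|G(T^N:S^N)|\le(6n+2)\,\delta NH+o(N).
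\]
Combine this with Eq.~\eqref{eq:add}, divide by $N$, and let $N\to\infty$. We obtain $|G(T:S)|\le(6n+3)\delta H(T)$, as required.
\end{proof}

\end{document}
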